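\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Limits of Disaggregation on Wold Regular Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Wold regular stationary sequence with absolutely summable covariances whose spectral density dominates no mixture of densities of causal linear processes with absolutely summable coefficients. Its covariances can be made summable against any given weight $n^{o(1)}$. In contrast, a regular sequence with covariances summable against $n^{\alpha}$, $\alpha>0$, is always an aggregation of sequences with rapidly decreasing Wold coefficients. We also consider the regular densities which are smooth outside $0$ with derivatives $O(e^{h(|\lambda|)})$, where $h\ge0$ is nonincreasing. All of them are mixtures of regular short memory densities if and only if $h$ is integrable. So the exponent in the growth condition of Dacunha-Castelle and Ferm\'{\i}n cannot be improved when the elementary processes have to be regular.\\
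Keywords: Aggregation; disaggregation; long memory; Wold regularity; Wiener algebra.
\end{abstract}

\section{Introduction}

Long memory in economic, hydrological or traffic data is often explained by the superposition of many simple sources. We consider real stationary processes in discrete time. Let $m$ be the normalized Lebesgue measure on $\T=\mathbb{R}/2\pi\Z$. A spectral density is an even integrable function $f\geq0$ on $\T$, not a.e. zero, and its covariances are $\gamma_f(n)=\int e^{in\lambda}f\,dm$. The process has short memory (SM) if $\sum|\gamma_f(n)|<\infty$, and long memory (LM) otherwise. It is regular in the sense of Wold, or purely non-deterministic, if
$$\int\log f\,dm>-\infty .$$

The aggregation of independent elementary processes with a random parameter, as in Granger \cite{Granger}, produces a mixture of spectral densities
\begin{equation}\label{mix}
f(\lambda)=\int g(\lambda,y)\,d\mathbb{P}(y)\quad\text{a.e.},
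\end{equation}
where $\mathbb{P}$ is a probability and $g$ is jointly measurable. We write $f\in\M(\mathbb{G})$, and say that $f$ can be disaggregated on $\mathbb{G}$, if \eqref{mix} holds with all $g(\cdot,y)$ in the class $\mathbb{G}$. For autoregressive classes see \cite{CLP,DF2} and the survey \cite{LPPS}.

Dacunha-Castelle and Ferm\'{\i}n \cite{DF} proved that $f\in\M(\mathcal{C}^\infty)$ when $f$ is smooth outside finitely many frequencies $\lambda_j$, near which all its derivatives are $o(\exp(a|\lambda-\lambda_j|^{-q}))$ for some $a,q\in(0,1)$. This is their class $S^\infty$. They extended the result to a class $T^\infty$, where the singular set is countable with finitely many accumulation points. In their Remark 2 they add that the elementary processes can be taken regular when $f$ is regular.

This last requirement changes the problem. Without it, every lower semicontinuous (l.s.c.) density is a sum of smooth bumps. But a process whose density vanishes on an interval is deterministic, whereas the elementary processes of the usual models are driven by innovations:
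\begin{equation}\label{lin}
Z_t=\sum_{n\geq0}a_n\xi_{t-n},\qquad \sum_{n\geq0}|a_n|<\infty,\qquad \xi\text{ a white noise}.
\end{equation}

Our aim is to find how far disaggregation into regular processes can go. The main result, Theorem \ref{main}(a), is that there is a regular process which already has SM, and from which no nonzero process \eqref{lin}, and no mixture of such processes, can be split off. Given any weight $w(n)=n^{o(1)}$, it can be chosen with $\sum w(n)|\gamma_f(n)|<\infty$. This is sharp, since for regular $f$ a weight $n^\alpha$ gives a disaggregation with $a_n$ decreasing faster than every power (Theorem \ref{suff}).

Theorems \ref{suff} and \ref{main} also give the exact growth condition. Let $h\geq0$ be nonincreasing, and let $f$ be regular and smooth outside $0$, with derivatives $O(e^{h(|\lambda|)})$. If $\int_0h<\infty$, then $f$ is a mixture of regular $\mathcal{C}^\infty$ densities. If $\int_0h=\infty$, it can happen that $f$ dominates no mixture of regular SM densities. So the assertion of \cite[Remark 2]{DF} holds on $S^\infty$ and fails for $q=1$. We show that it also fails on $T^\infty$. Finally, no fixed rate faster than all powers can be guaranteed for regular elementary processes, even when $f\in\mathcal{C}^\infty$ (Theorem \ref{rate}).

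The closest earlier results belong to harmonic analysis. Carleson \cite{Carleson} described the boundary zeros of H\"older analytic functions, and Taylor and Williams \cite{TW} those of smooth ones. Section 2 is a rather direct application of this theory. It also goes back to Carleson that a closed null set can be a set of uniqueness for absolutely convergent Taylor series, see \cite{Carleson,Kahane}. Theorem \ref{main}(a) says that such a set can be the zero set of an absolutely convergent \emph{Fourier} series with integrable logarithm. To our knowledge this is new, as is the integral test. Other differences between one-sided and two-sided conditions, for distributions carried by a set, are studied in \cite{KO,LP,BLM}. Theorem \ref{rate} is a two-sided counterpart of a theorem of Agrafeuil \cite{Agrafeuil} on Taylor series.

\section{Condition for the Existence of a Regular Disaggregation}

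We put $\|H\|_A=\sum_{n}|\widehat H(n)|$. An SM density is identified with its continuous version, and a Taylor series $F$ with the function $F(e^{i\lambda})$ on $\T$.

\begin{definition}
$\mathbb{S}$ is the class of regular SM densities. $\mathbb{L}$ is the class of densities $|F|^2$, where $F=\sum_{n\geq0}a_nz^n\not\equiv0$ has real coefficients and $\sum|a_n|<\infty$. $\mathbb{W}$ is the subclass for which $F$ is outer and $a_n=O(n^{-l})$ for every $l$.
\end{definition}

So $\mathbb{L}$ corresponds to the processes \eqref{lin}, and $\mathbb{W}$ to rapidly decreasing Wold coefficients. We have $\mathbb{W}\subset\mathbb{L}\subset\mathbb{S}$ and $\mathbb{W}\subset\mathcal{C}^\infty$.

\begin{definition}
A density $f$ has a $\mathbb{G}$-part if $f\geq g_0$ a.e. for some $g_0\in\M(\mathbb{G})$.
\end{definition}

If $f$ has no $\mathbb{G}$-part, then in no representation \eqref{mix} can $g(\cdot,y)$ belong to $\mathbb{G}$ on a set of positive probability.

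\begin{lemma}\label{part}
Let $\mathbb{G}$ be a class of continuous densities, and let $f:\T\to[0,\infty]$ be an upper semicontinuous density with a $\mathbb{G}$-part. Let $\omega$ be a $\sigma$-finite positive measure with $\int f\,d\omega<\infty$. Then some $g\in\mathbb{G}$ vanishes on $\{f=0\}$ and satisfies $\int g\,d\omega<\infty$.
\end{lemma}

\begin{proof}
Let $g_0=\int g(\cdot,y)\,d\mathbb{P}(y)\leq f$ a.e. By Fatou's lemma $g_0$ is l.s.c. So the null set $\{g_0>f\}$ is open, hence empty. Then for almost every $y$ the function $g(\cdot,y)$ vanishes on a countable dense subset of $\{f=0\}$, and so on all of it. By Tonelli's theorem it is also $\omega$-integrable for almost every $y$.
\end{proof}

A nonempty closed set $E\subset\T$ is a Carleson set if $\int\log\dist(\lambda,E)\,dm>-\infty$. We use the theorem of Taylor and Williams \cite{TW}: \emph{for every Carleson set $E$ there is an outer function, $\mathcal{C}^\infty$ on the closed disc, which vanishes on $E$.}

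\begin{theorem}\label{crit}
For a spectral density $f$ the following are equivalent.
\begin{enumerate}
\item[(a)] $f\in\M(\mathbb{W})$.
\item[(b)] $f$ is a mixture of regular H\"older continuous densities.
\item[(c)] $f$ is a.e. equal to a l.s.c. function, and $f\geq\ell$ a.e. for some Lipschitz function $\ell\geq0$ with $\int\log\ell\,dm>-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an observation. Suppose that a function $r:\T\to[0,1]$ satisfies
\begin{equation}\label{rad}
\int\log r\,dm>-\infty,\qquad f(t)\geq r(\lambda)\ \text{ whenever }|t-\lambda|<r(\lambda).
\end{equation}
Then $\ell(\lambda)=\inf_t(f(t)+|t-\lambda|)$ is Lipschitz and $r\leq\ell\leq f$. So $\ell$ is a minorant as in (c).

It is clear that (a) implies (b). Assume (b). The mixture is l.s.c. by Fatou's lemma. For some integer $n$, with positive probability $g=g(\cdot,y)$ satisfies $g\leq n$, $|g(\lambda)-g(t)|\leq n|\lambda-t|^{1/n}$ and $\int\log g\,dm\geq-n$. Integrating over these $y$ gives a H\"older function $g_0\leq f$, which is regular by Jensen's inequality. It satisfies \eqref{rad} with $r=\min(1,g_0/2,(g_0/2n)^n)$, and (c) follows.

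Assume (c). We can suppose that $\ell\leq1$ is $1$-Lipschitz. The set
$$E=\{\ell=0\}\cup\bigcup_{k\geq0}\{t\in2\pi2^{-k}\Z:\ \ell(t)\leq5\pi2^{-k}\}$$
is closed. If $2\pi2^{-k}\leq\ell(\lambda)<4\pi2^{-k}$, the point of the $k$-th grid nearest to $\lambda$ belongs to $E$. Hence $\dist(\cdot,E)\leq\ell$. Separating the grids with $k\leq n/2$ from the rest of $E$, we get
$$m\{\dist(\cdot,E)<2^{-n}\}\leq C2^{-n/2}+m\{\ell\leq17\cdot2^{-n/2}\}.$$
This is summable in $n$, so $E$ is a Carleson set. The function $F$ of Taylor and Williams satisfies $|F|\leq C\ell$ on $\T$. The function $F_1(z)=cF(z)\overline{F(\bar z)}$ is outer with real coefficients. For small $c>0$ we get $g=|F_1|^2\in\mathbb{W}$ and $g\leq f$ a.e.

Take a l.s.c. version of $f$ and replace it by $\max(f(\lambda),f(-\lambda),g(\lambda))$. The function $u=\sup_{t>0}(f+t)/(g+t)$ is even and l.s.c., $u\geq1$, and $f=gu$ a.e. Let $u_n\geq1$ be even continuous functions increasing to $u$. Choose even real trigonometric polynomials $T_n$ with $|T_n-u_n+2^{-n}|<2^{-n-2}$ for $n\geq1$, and put $T_0=0$. Then $T_n-T_{n-1}>0$, so $g\,(T_n-T_{n-1})\in\mathbb{W}$ by the Fej\'er--Riesz theorem. Thus $f=\sum_{n\geq1}2^{-n}\,[2^ng\,(T_n-T_{n-1})]$ a.e., which is (a).
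\end{proof}

\begin{theorem}\label{suff}
A regular density $f$ belongs to $\M(\mathbb{W})$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\sum_{n\geq1}n^\alpha|\gamma_f(n)|<\infty$ for some $\alpha>0$.
\item[(ii)] $f$ is $\mathcal{C}^1$ outside a finite set $\Lambda\neq\emptyset$ and $|f'(\lambda)|\leq Ce^{h(\dist(\lambda,\Lambda))}$, where $h\geq0$ is nonincreasing and integrable on $(0,\pi]$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) $f$ is H\"older continuous, and Theorem \ref{crit}(b) holds. In case (ii) put $f=0$ on $\Lambda$, which makes $f$ l.s.c. With $\delta=\dist(\cdot,\Lambda)$, condition \eqref{rad} holds for $r=\min(1,\delta/2,f/2,fe^{-h(\delta/2)}/2C)$, so Theorem \ref{crit}(c) holds.
\end{proof}

\noindent\textbf{Example 1.} Taking $h(t)=at^{-q}$ with $q<1$, we see that every regular density of $S^\infty$ is in $\M(\mathbb{W})$.

\section{Regular Processes without Disaggregation on the Classes $\mathbb{L}$ and $\mathbb{S}$}

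We show that both conditions of Theorem \ref{suff} are sharp. We look for zero sets which cost little in the logarithmic integral of the density, but force every elementary density vanishing on them to be much smaller.

From now on $C$ denotes absolute constants, unless a subscript shows a dependence. For a complex measure $\mu$, with total variation $\|\mu\|$, put $\check\mu(n)=\int e^{in\lambda}d\mu$. A function $\sigma$ is identified with $\sigma\,dm$. For an integer $D\geq1$ define $\mu_D$ by
$$\int H\,d\mu_D=\int\frac1D\sum_{D\lambda=\theta}H(\lambda)\,d\mu(\theta).$$
Then $\check\mu_D(n)=\check\mu(n/D)$ if $D$ divides $n$, and $\check\mu_D(n)=0$ otherwise. If $\mu$ is carried by the zeros of $G(\lambda)$, then $\mu_D$ is carried by the zeros of $G(D\lambda)$.

\begin{definition}
Let $0<\eps\leq1/16$. An $\eps$-block is a pair $[G;\mu]$ with the following properties. The function $G$ is $\mathcal{C}^\infty$, $0\leq G\leq1$, and its cost $c(G)=-\int\log G\,dm$ is finite. The complex measure $\mu$ is carried by $\{G=0\}$, and for some $\kappa\in(0,1]$
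$$\check\mu(0)=1,\qquad|\check\mu(n)|\leq\eps|n|^{-\kappa}\quad(n\geq1).$$
The block is two-sided if the last bound holds for all $n\neq0$.
\end{definition}

\begin{lemma}\label{two}
For every $\eps$ there is a two-sided $\eps$-block with $c(G)\leq1$.
\end{lemma}

\begin{proof}
By a theorem of Erd\H{o}s and Kahane, see \cite[Proposition 2.3]{Shmerkin}, for all $x\in(0,1)$ outside a set of Hausdorff dimension zero the law of $\sum\pm x^n$, with independent fair signs, has a Fourier transform with power decay. Fix such an $x<1/2$, and write the bound as $C|t|^{-2\kappa}$ with $\kappa\in(0,1]$.

Project this law on $\T$ and convolve it with the uniform law on $(2\pi/Q)\Z$. The resulting probability $\mu$ has $\check\mu(n)=0$ unless $Q$ divides $n$. So $|\check\mu(n)|\leq CQ^{-\kappa}|n|^{-\kappa}\leq\eps|n|^{-\kappa}$ for $n\neq0$, if $Q$ is large.

For every $n$ the support of $\mu$ is covered by $Q2^n$ arcs of length $Cx^n$, so it is a Carleson set. Let $F$ be the corresponding function of Taylor and Williams, and let $G=1-e^{-t|F|^2}$. Its cost is finite, and tends to $0$ as $t\to\infty$ by dominated convergence.
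\end{proof}

For a two-sided block, $\int G\,d\mu=0$ gives $\int G\,dm\leq\eps\|G\|_A$. So the normalization $\|G\|_A\leq1$ forces $c(G)\geq\log(1/\eps)$. The key fact is that one-sided blocks can be much cheaper.

We borrow from Lev and Olevskii \cite{LO}, who build on work of Piatetski-Shapiro, Kaufman and Kahane, the idea of a lacunary average whose typical value is moved by a Riesz product. Here the factors of the product are complex and analytic, and we condition on one exact value of the average.

\begin{lemma}\label{one}
For every small enough $\eps$ there is an $\eps$-block with
$$\|G\|_A\leq1,\qquad c(G)\leq C\log\log(1/\eps).$$
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. We shall then choose an integer $N$, and last an integer $M$. Take a two-sided $\delta$-block $[W_0;\nu]$, with exponent $\kappa_0$, and put $W=W_0/\|W_0\|_A$.

\emph{One variable.} Let $\chi$ be the convolution of $1_{[-\pi/2,\pi/2]}$ with a standard smooth mollifier supported in $[-\delta,\delta]$. Then $0\le\chi\le1$, $\int\chi\,dm=1/2$ and $|\widehat\chi(n)|\leq C\min(|n|^{-1},\delta^{-1}n^{-2})$. Hence $\|\chi\|_A\leq C\log(1/\delta)$.

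Let $0\leq\tau_1\leq1$ be smooth, supported in $|\theta|\leq\pi/2-\delta$ and equal to $1$ for $|\theta|\leq\pi/2-2\delta$. Let $\tau_0=\tau_1(\cdot+\pi)$. Put
$$v(\theta)=1+\frac{\pi}{50}e^{i\theta},\qquad p=\int_{|\theta|<\pi/2}v\,dm=\frac{13}{25},\qquad\sigma_s=\frac{\tau_sv}{\int\tau_sv\,dm}\quad(s=0,1).$$
Then $\chi=s$ on the support of $\sigma_s$, and $\check\sigma_s(0)=1$. For $n\neq0$,
\begin{equation}\label{s1}
|\check\sigma_s(n)|\leq\frac{1/\pi+\pi/100+C\delta}{12/25-C\delta}\leq\frac34 .
\end{equation}
Moreover $p\sigma_1+(1-p)\sigma_0$ is within $C\delta$ of $v$ in $L^1$, and $\check v(n)=0$ for $n\geq1$. Hence
\begin{equation}\label{s2}
|p\check\sigma_1(n)+(1-p)\check\sigma_0(n)|\leq C\delta\qquad(n\geq1).
\end{equation}

\emph{$N$ variables.} Let $N$ be a multiple of $25$. Let $(s_1,\dots,s_N)$ be uniformly distributed on the words of $0$'s and $1$'s with exactly $pN$ ones. Define a smooth function on $\T^N$ by
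$$\Psi(\theta_1,\dots,\theta_N)=\mathbb{E}\prod_{i=1}^N\sigma_{s_i}(\theta_i),\quad\text{so that}\quad\check\Psi(n_1,\dots,n_N)=\mathbb{E}\prod_{i=1}^N\check\sigma_{s_i}(n_i).$$
We have $\check\Psi(0)=1$ and $|\check\Psi|\leq1$, and $\sum_i\chi(\theta_i)=pN$ wherever $\Psi\neq0$. We claim that, for large $N$,
\begin{equation}\label{s3}
|\check\Psi(n_1,\dots,n_N)|\leq C\delta\quad\text{if some }n_i\geq1 .
\end{equation}
Fix $R$ with $(3/4)^R\leq\delta$. If more than $R$ of the $n_i$ are nonzero, \eqref{s3} follows from \eqref{s1}. Otherwise the product depends on at most $R$ letters. For large $N$ their joint law is within $\delta$, in total variation, of that of independent Bernoulli variables of mean $p$. For independent letters the expectation is a product of factors of modulus at most $1$, and one of them is bounded by \eqref{s2}. This proves \eqref{s3}.

\emph{The function.} With $B=(\|\chi\|_A+1)^2+1$, put
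$$U(\lambda)=\frac1N\sum_{i=1}^N\chi(M^i\lambda)-p,\qquad G(\lambda)=\frac{U(\lambda)^2+W(M^{N+1}\lambda)}{B}.$$
Then $G\geq0$ is smooth and $\|G\|_A\leq1$. The mean of $U$ is $-1/50$. As $M\to\infty$, the covariances under $m$ of distinct functions $\chi(M^i\lambda)$ tend to $0$. So for large $M$ the variance of $U$ is at most $1/N$, and $X=\{|U|<1/100\}$ has $m(X)\leq10^4/N$. Since $\lambda\mapsto M^{N+1}\lambda$ preserves $m$,
$$\int_X\log\frac1{W(M^{N+1}\lambda)}\,dm\leq\frac{10^4t}{N}+\int\Big(\log\frac1W-t\Big)_+dm\leq1,$$
if $t$ and then $N$ are large. These choices do not depend on $M$. Outside $X$ we have $BG\geq10^{-4}$. Therefore
$$c(G)\leq\log B+\log10^4+1\leq C\log\log(1/\delta).$$

\emph{The measure.} The measure $\mu'=\Psi(M\lambda,\dots,M^N\lambda)\,\nu_{M^{N+1}}$ is carried by $\{G=0\}$. Expanding $\Psi$ in its Fourier series gives
$$\check\mu'(n)=\sum_{n_1M+\dots+n_{N+1}M^{N+1}=n}\check\Psi(n_1,\dots,n_N)\,\check\nu(n_{N+1}).$$
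Each $(n_1,\dots,n_N)$ occurs at most once, and $\check\Psi$ is summable. So for large $M$ the terms with $\max_{i\leq N}|n_i|\geq M/2$ contribute at most $\delta$, uniformly in $n$.

By uniqueness of expansions in base $M$, there is at most one other term. For $n=0$ it equals $1$. For $n\geq1$ it has some $n_i\geq1$ with $i\leq N+1$, so its modulus is at most $C\delta$, by \eqref{s3} or by the bound on $\check\nu$. Thus $\mu=\mu'/\check\mu'(0)$ satisfies $|\check\mu(n)|\leq C_0\delta$ for $n\geq1$, with $C_0$ absolute.

Finally $\mu$ is a smooth multiple of $\nu_{M^{N+1}}$, so $|\check\mu(n)|\leq C_\mu|n|^{-\kappa_0}$. For small $t>0$ and all $n\geq1$,
$$|\check\mu(n)|\leq(C_0\delta)^{1-t}C_\mu^t\,n^{-t\kappa_0}\leq2C_0\delta\,n^{-t\kappa_0}.$$
It remains to take $\delta=\eps/2C_0$.
\end{proof}

We now use one block at $K$ scales, and show that the gains multiply. Testing a series against dilates of a measure with small moments is a standard step; for zeros inside the disc see \cite{ACP}. Let $I_j=(2^{-j},2^{1-j})$ for $j\geq1$, and let $I_j'$ be its middle third. Write $\mathcal{P}[F]$ for the Poisson integral of $F$.

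Fix a smooth $0\leq\psi\leq1$ with compact support in $(0,1)$ and equal to $1$ on $[1/6,5/6]$. Put $\psi_j(\lambda)=\psi(2^j\lambda-1)$. Integration by parts gives
\begin{equation}\label{psi}
\|\psi_j\|_A\leq C,\qquad\sum_{|n|\geq x}|\widehat\psi_j(n)|\leq C_l(2^j/x)^l\qquad(x\geq1,\ l\geq1).
\end{equation}

\begin{lemma}\label{amp}
Let $[G;\mu]$ be an $\eps$-block and $L$ an odd integer with $L^{-\kappa}\leq\eps$. Let $j,K$ be positive integers with
\begin{equation}\label{big}
2^j\|\mu\|\leq\eps^{-K/2}.
\end{equation}
Put $\rho_j=\exp(-2L^{-K})$, and let $\omega_j$ be the restriction to $I_j$ of $L^{3K}\sum_{i=K+1}^{2K}|\mu_{L^i}|$. Let $\|F\|_A\leq1$ and $\int|F|\,d\omega_j\leq1$. If $F$ is a Taylor series, or if the block is two-sided, then
$$|\mathcal{P}[F](\rho_je^{i\lambda})|\leq C\eps^{K/2}\qquad(\lambda\in I_j').$$
\end{lemma}

\begin{proof}
Let $H=\psi_jF$ and
$$S(D)=\sum_n|\widehat H(n)|\min\Big(1,\Big(\frac{D}{2|n|}\Big)^\kappa\Big)\leq\|H\|_A\leq C.$$
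Take $D=L^i$ with $K<i\leq2K$. For each of the $D$ integers $r$ with $|r|<D/2$,
$$\widehat H(r)=\int He^{-ir\lambda}d\mu_D-\sum_{b\neq0}\widehat H(r+bD)\,\check\mu(b).$$
We sum the moduli over $r$. The integrals contribute at most $DL^{-3K}\leq L^{-K}$. Each $n=r+bD$ occurs once, and $1<2|n|/D\leq3|b|$. So the terms with $b\geq1$, or all the terms in the two-sided case, contribute at most $3\eps S(D)$. If $F$ is a Taylor series, the terms with $b\leq-1$ contribute at most
$$\|\mu\|\sum_{n<-D/2}|\widehat H(n)|\leq\|\mu\|\sum_{n<-D/2}|\widehat\psi_j(n)|\leq C\|\mu\|2^jL^{-K}.$$
Since $L^{-1}\leq\eps$, \eqref{big} gives in both cases
$$S(D/L)\leq\sum_{|r|<D/2}|\widehat H(r)|+L^{-\kappa}S(D)\leq4\eps S(D)+C\eps^{K/2}.$$
We have $4\eps\leq\eps^{1/2}\leq1/4$. Iterating from $i=2K$ down to $i=K+1$, we obtain $S(L^K)\leq C\eps^{K/2}$.

As $e^{-x}\leq\min(1,x^{-\kappa})$, it follows that $|\mathcal{P}[H]|\leq S(L^K)$ on the circle of radius $\rho_j$. The function $F-H$ is bounded by $1$ and vanishes within distance $2^{-j}/6$ of $I_j'$. So for $\lambda\in I_j'$ its Poisson integral at $\rho_je^{i\lambda}$ has modulus at most $C2^j(1-\rho_j)\leq C\eps^{K/2}$.
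\end{proof}

Since $\|\mu\|\geq1$, \eqref{big} implies $L^{-K}\leq4^{-j}$, and so $1-\rho_j\leq2\cdot4^{-j}$. On such arcs a bounded analytic function cannot be too small, whatever its inner factor.

\begin{lemma}\label{green}
Let $J$ be a set of positive integers, and let $0<1-\rho_j\leq2\cdot4^{-j}$ for $j\in J$. If $\Phi\not\equiv0$ is analytic in the disc and $|\Phi|\leq1$, then
$$\sum_{j\in J}\int_{I_j'}\log\frac1{|\Phi(\rho_je^{i\lambda})|}\,dm<\infty.$$
\end{lemma}

\begin{proof}
As $\rho_j\geq1/2$, we can divide by a power of $z$ and assume $\Phi(0)\neq0$. The canonical factorization gives
$$\log\frac1{|\Phi(z)|}=\sum_{\Phi(a)=0}\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big)+\int_{|\zeta|=1}\frac{1-|z|^2}{|z-\zeta|^2}\,d\tau(\zeta),$$
where $\tau$ is a finite positive measure and $\sum\log(1/|a|)<\infty$.

Let $z=\rho_je^{i\lambda}$ with $\lambda\in I_j'$. If $\arg a\notin I_j$, then $|z-a|\geq2^{-j}/C$, so the term of $a$ is at most $C\log(1/|a|)$. There is at most one $j$ with $\arg a\in I_j$. For this $j$ we use that the mean of the term over the whole circle $|z|=\rho_j$ is at most $\log(1/|a|)$. So each zero contributes at most $C\log(1/|a|)$ to the sum over $j$. In the same way the Poisson kernel at each $\zeta$ contributes at most $C$.
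\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $h:(0,\pi]\to[0,\infty)$ be nonincreasing with $\int_0^\pi h=\infty$. Let $w(n)\geq1$ satisfy $\log w(n)=o(\log n)$. There are continuous regular densities $f_1,f_2$, both $\mathcal{C}^\infty$ outside $0$, with
\begin{equation}\label{der}
|f_i^{(l)}(\lambda)|\leq A_l\,e^{h(|\lambda|)}\qquad(0<|\lambda|\leq\pi,\ l\geq0)
\end{equation}
for some constants $A_l$, and with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{n\geq0}w(n)|\gamma_{f_1}(n)|<\infty$, and every absolutely convergent Taylor series vanishing on $\{f_1=0\}$ is identically zero. In particular $f_1\in\mathbb{S}$, but $f_1$ has no $\mathbb{L}$-part.
\item[(b)] $f_2\in\M(\mathcal{C}^\infty)$, but $f_2$ has no $\mathbb{S}$-part.
\end{enumerate}
There is also a bounded regular step density $f_3$, positive outside $0$ and with jumps accumulating only at $0$, which has no $\mathbb{S}$-part.
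\end{theorem}

\begin{proof}
The construction is the same for $f=f_1$ and $f=f_2$. We use the blocks of Lemma \ref{one} for $f_1$ and those of Lemma \ref{two} for $f_2$. In both cases we can choose $\eps_k$-blocks $[G_k;\mu_k]$, $k\geq1$, such that
\begin{equation}\label{ratio}
\log(1/\eps_k)\geq4^kc_k,\qquad\text{where }c_k=\max(1,c(G_k)).
\end{equation}
Let $L_k$ be as in Lemma \ref{amp}, and put $\beta_k=\min\big(1/(2k\log L_k),\,2^{-k}/c_k\big)$.

\emph{The density.} Let $h_j=\min(h(2^{1-j}),2^j)$. Then $h_j\leq h$ on $I_j$, and $\sum2^{-j}h_j=\infty$ by monotonicity of $h$. The series still diverges when restricted to $J=\{j:h_j\geq j^2\}$.

For fixed $k$, the series $\sum_{j\in J}c_k2^{-j}\lfloor\beta_kh_j\rfloor$ diverges and its terms are at most $2^{-k}$. So we can choose successively disjoint finite sets $J_k\subset J$, with $\min J_k$ as large as we wish, such that
\begin{equation}\label{mass}
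2^{-k}\leq c_k\sum_{j\in J_k}2^{-j}K_j\leq2^{1-k},\qquad\text{where }K_j=\lfloor\beta_kh_j\rfloor .
\end{equation}
If $j$ belongs to no $J_k$, put $K_j=0$. Let $\varphi(x)=\exp(-1/\sqrt{x(1-x)})$ on $(0,1)$ and $\varphi=0$ elsewhere. Define
$$u_j(\lambda)=e^{-j^2-K_j}\,\varphi(2^j\lambda-1)\prod_{i=K_j+1}^{2K_j}G_k(L_k^i\lambda),$$
where $j\in J_k$, or else the product is empty. Let $u_0(\lambda)=\varphi((\lambda-1)/(2\pi-2))$ for $0\leq\lambda<2\pi$, and
\begin{equation}\label{f}
f(\lambda)=u_0(\lambda)+\sum_{j\geq1}\big(u_j(\lambda)+u_j(-\lambda)\big).
\end{equation}
This function is even, continuous, smooth outside $0$, and belongs to $\M(\mathcal{C}^\infty)$.

\emph{Choice of $\min J_k$.} We make three requirements for $j\in J_k$. Each holds when $\min J_k$ is large.

First we ask for \eqref{big}, with the $k$-th block and $K=K_j$. This is possible because $K_j\geq\beta_kj^2-1$.

Second, all factors of $u_j$ are bounded by $1$, so Leibniz's rule gives, for $l\leq k$,
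$$|u_j^{(l)}|\leq C_ke^{-j^2}\big(2^j+2L_k^{2K_j}\big)^k\leq C_ke^{-j^2}2^{jk}e^{h_j}.$$
We ask that this be at most $e^{h_j}$. For given $l$, this covers all but finitely many $j\in\bigcup_kJ_k$. The remaining $j$, with $K_j=0$, have $|u_j^{(l)}|\leq C_l$. So \eqref{der} holds.

The third requirement concerns $f_1$ only. There $\|G_k\|_A\leq1$, hence
$$\|u_j\|_A\leq Ce^{-j^2-K_j},\qquad\|u_j'\|_A\leq C_ke^{-j^2-K_j}2^jL_k^{2K_j}.$$
Let $\alpha=1/(2\log L_k)$, so that $L_k^{2K_j\alpha}=e^{K_j}$. We have $w(n)\leq C_{k,w}(1+n)^\alpha$, and H\"older's inequality gives
$$\sum_nw(|n|)|\widehat u_j(n)|\leq C_{k,w}\|u_j\|_A^{1-\alpha}\big(\|u_j\|_A+\|u_j'\|_A\big)^\alpha\leq C_{k,w}2^je^{-j^2}.$$
We ask that this be at most $2^{-j}$. When $K_j=0$ the same sum is at most $C_w2^je^{-j^2}$. So $\sum w(n)|\gamma_{f_1}(n)|<\infty$.

\emph{Regularity.} For $j\in J_k$ and $i>K_j$, the period of $G_k(L_k^i\lambda)$ is smaller than $|I_j|$. So the mean of $-\log G_k(L_k^i\lambda)$ over $I_j$ is at most $2c_k$. As $\log\varphi$ is integrable on $(0,1)$,
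$$\int_{I_j}\log\frac1{u_j}\,dm\leq C2^{-j}(j^2+c_kK_j),$$
the last term being absent if $K_j=0$. By \eqref{mass} the sum over $j$ is finite, and $f$ is regular.

\emph{The obstruction.} For $j\in J_k$ let $\rho_j,\omega_j$ be given by Lemma \ref{amp}, and put $\omega=\sum_j\omega_j$. This $\sigma$-finite measure is carried by $\{f=0\}$. By \eqref{ratio} and \eqref{mass},
$$\sum_k\sum_{j\in J_k}2^{-j}K_j\log(1/\eps_k)\geq\sum_k2^k=\infty.$$
So by Lemma \ref{green} no analytic $\Phi\not\equiv0$ with $|\Phi|\leq1$ can satisfy
\begin{equation}\label{small}
|\Phi(\rho_je^{i\lambda})|\leq C\eps_k^{K_j/2}\qquad(k\geq1,\ j\in J_k,\ \lambda\in I_j').
\end{equation}

A Taylor series $\Phi$ with $\|\Phi\|_A\leq1$ which vanishes on $\{f_1=0\}$ satisfies \eqref{small} by Lemma \ref{amp}, so it is zero. With Lemma \ref{part} this proves (a).

For $f_2$ the blocks are two-sided. Suppose that $g\in\mathbb{S}$ is $\omega$-integrable, and normalize it so that $\|g\|_A\leq1$ and $\int g\,d\omega\leq1$. The outer function $\Phi$ with modulus $g$ on $\T$ satisfies $|\Phi|=\exp\mathcal{P}[\log g]\leq\mathcal{P}[g]$. Lemma \ref{amp} then gives \eqref{small}, which is impossible. Thus no element of $\mathbb{S}$ is $\omega$-integrable, and Lemma \ref{part} proves (b).

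Keep this last $\omega$, and let $\eta_j=2^{-j}/(1+\omega(I_j))$. On $I_j$ let $f_3$ be a step function with finitely many jumps, such that $f_2+\eta_j\leq f_3\leq f_2+2\eta_j$. Put $f_3=1$ on $(1,\pi]$ and $f_3(0)=0$. Extend $f_3$ evenly, and take the larger one-sided value at each division point. Then $f_3\geq f_2$ is regular and upper semicontinuous, and $\int f_3\,d\omega\leq2$. By Lemma \ref{part} it has no $\mathbb{S}$-part.
\end{proof}

\noindent\textbf{Example 2.} Take $h(t)=1/(t\log(10/t))$. All derivatives of $f_2$ are $o(e^{a/|\lambda|})$ at $0$, for every $a>0$. So $f_2$ satisfies the definition of $S^\infty$ with $q=1$. It has LM, since otherwise it would be its own $\mathbb{S}$-part. It is a mixture of $\mathcal{C}^\infty$ densities, but in every disaggregation into SM processes almost all of them are deterministic.

\medskip
\noindent\textbf{Example 3.} Let $0<d<1/2$ and $f(\lambda)=|1-e^{i\lambda}|^{-2d}f_1(\lambda+\pi)$. This is the density of a fractionally integrated regular SM noise. Near $0$ it is the $FARIMA(d)$ density times a smooth positive function. Its zeros are those of $f_1$ rotated by $\pi$, so by Lemma \ref{part} it has no $\mathbb{L}$-part.

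\begin{remark}
The derivatives of $f_3$ vanish outside $0$ and the jumps, so $f_3\in T^\infty$. Hence on $T^\infty$ no choice of kernel can always make the elementary processes regular.
\end{remark}

\begin{remark}
The obstruction in (a) is causality. The regular density $f_1^2$ is that of the two-sided moving average $\sum_{n\in\Z}\gamma_{f_1}(n)\xi_{t-n}$, whose coefficients are absolutely summable. It has the same zeros as $f_1$, so it has no $\mathbb{L}$-part.
\end{remark}

\section{Rapidly decreasing covariances}

Theorem \ref{crit} gives elementary covariances which decrease faster than every power. We check that no particular rate of this kind can be imposed. For Taylor series the corresponding uniqueness result is due to Agrafeuil \cite{Agrafeuil}.

\begin{theorem}\label{rate}
Let $r(n)>0$ be $O(n^{-l})$ for every $l$. Let $\mathbb{G}$ be the class of regular densities $g$ with $\gamma_g(n)=O(r(n))$. There is a regular $\mathcal{C}^\infty$ density with no $\mathbb{G}$-part.
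\end{theorem}

\begin{proof}
Let $b_k=k2^k$. Choose $j_1<j_2<\dots$ with $2^{j_k}\geq b_k$, and put $M_k=\lceil\exp(2^{j_k}/b_k)\rceil$. By \eqref{psi} and the decay of $r$, we can take $j_k$ so large that $M_k\geq2^{j_k+2}$ and
$$\sum_{n\geq M_k}r(n)+\sum_{|n|\geq M_k}|\widehat\psi_{j_k}(n)|\leq M_k^{-b_k}\leq\exp(-2^{j_k}).$$
Define $f$ by \eqref{f} with $u_j=e^{-j^2}\varphi(2^j\lambda-1)$, multiplied by $M_k^{-k}\sin^2(M_k\lambda)$ when $j=j_k$. For each $l$, all but finitely many $u_j$ satisfy $|u_j^{(l)}|\leq C_l2^{jl}e^{-j^2}$, so $f\in\mathcal{C}^\infty$. The factor added for $j=j_k$ changes $\int\log f\,dm$ by at most $C2^{-j_k}k\log M_k\leq C2^{-k}$. So $f$ is regular.

If $f$ has a $\mathbb{G}$-part, Lemma \ref{part} gives $g\in\mathbb{G}$ vanishing on $\{f=0\}$. Let $j=j_k$. The function $H=\psi_jg$ vanishes on $(\pi/M_k)\Z$, so $\sum_{b\in\Z}\widehat H(2M_kb)=0$. Since $\widehat H=\widehat\psi_j*\gamma_g$,
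\begin{align*}
\int_{I_j'}g\,dm&\leq\widehat H(0)\leq\sum_{|n|\geq2M_k}|\widehat H(n)|\\
&\leq\|\psi_j\|_A\sum_{|n|\geq M_k}|\gamma_g(n)|+\|g\|_A\sum_{|n|\geq M_k}|\widehat\psi_j(n)|\leq C_g\exp(-2^j).
\end{align*}
As $m(I_j')=2^{-j}/6\pi$, Jensen's inequality gives $\limsup_k\int_{I_{j_k}'}\log g\,dm\leq-1/6\pi$. This contradicts the integrability of $\log g$.
\end{proof}

\end{document}
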